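# Lower Bounds for Verification with Exact Moments of Stochastic Differential Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, An, Zhan and Xu showed that every moment of a pro-solvable stochastic differential equation (SDE) has a computable closed form, and they used these forms to verify properties over an unbounded time horizon. We prove two limits on such verification, for SDEs with rational coefficients written in binary. First, deciding whether the mean of one coordinate stays in a fixed interval for all time is coNEXP-hard. This holds for sparse pro-solvable SDEs with quadratic drift and linear diffusion. Second, it is undecidable whether all moments tend to zero. This holds for linear SDEs of one fixed, large dimension, driven by a single Wiener process. The second construction also shows that two further properties of linear SDEs are undecidable: an exponential tail bound, and finiteness of all moments of the stationary law.

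## 1 Introduction

Moments are a standard tool for proving that a stochastic system is safe or stable. Feng, An, Zhan and Xu [7] identified a block-triangular class of polynomial SDEs, called *pro-solvable*, in which each moment solves a finite linear ODE system. Their two case studies turn this into verification. One shows that an expected distance stays between 0.5 and 1.5 forever. The other derives from a second moment that a deviation of 0.1 has probability at most $e^{-t}$ for all $t\ge10$.

Two improvements suggest themselves. The first concerns cost. For moments of fixed order $k$ in dimension $n$, the size of the ODE system is given in [7] as $O(n^k)$, with constants depending on the SDE, and sparsity and block structure are proposed as sources of further savings. The second concerns scope. The method treats one moment at a time, and one would like to settle properties of all moments together, or at least to know which order suffices.

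In this paper, we show that both directions meet obstacles that no choice of algorithm avoids. Our contributions are the following.

- After stating the verification problems (Sect. 2), we prove that the interval specification on a *first* moment is coNEXP-hard. The SDEs have quadratic drift, linear diffusion, blocks of at most four variables and boundedly many terms per equation. For some $c>0$, no algorithm runs in time $O(2^{s^c})$ on inputs of $s$ bits. (Sect. 3)
- We prove that decay of all moments is undecidable for *linear* SDEs of a fixed large dimension with one Wiener process. Hence the first unstable order has no computable bound. (Sect. 4)
- We deduce that the tail specification of [7] is undecidable for linear SDEs, as is finiteness of all stationary moments. (Sect. 5)

**Related work.** The closest result to Sect. 3 is due to Bell, Delvenne, Jungers and Blondel [3], who proved that detecting a negative value in the output of a linear ODE is NP-hard. We borrow their encoding of Boolean variables by rationally independent frequencies. What is new is that noise lets an SDE of polynomial size carry exponentially many such frequencies in one mean. Hardness results for general probabilistic programs [9] and for moment invariants of unrestricted polynomial loops [13] concern models whose moments need not have closed forms.

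The link between high moments of a linear SDE and the worst-case growth of an associated control system is classical [1, 2]. Blondel and Tsitsiklis [5] proved that boundedness of matrix products is undecidable. Undecidability of stability was recently proved for nonlinear polynomial ODEs [10, 16] and for continuous-time switched linear systems [18]. We know no reduction from these problems to ours, because a linear SDE cannot switch between freely chosen matrices. In our instances the noise only rotates one matrix, so all available modes have the same spectrum. Our encoding of Diophantine equations by sines follows Richardson [15], and that the constant $\pi$ can be avoided in it is due to Laczkovich [11].

## 2 Problem Formulation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\mathrm i=\sqrt{-1}$.

**Pro-solvable SDEs.** We consider Itô equations
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$$
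on $\mathbb R^n$ with polynomial $b$ and $\sigma$ and a deterministic initial state. All input numbers are rational and written in binary. The moments are $m_\alpha(t)=\mathbb E[X_t^\alpha]$ for $\alpha\in\mathbb N^n$.

The SDE is *pro-solvable* if its variables can be split into ordered blocks with the following property. Each $b_i$ and each $\sigma_{ik}$ is the sum of a constant-coefficient linear form in the block of $x_i$ and a polynomial in the earlier blocks. *Linear* SDEs, whose coefficients are affine, form the case of one block.

For a pro-solvable SDE and any $\alpha$, one can compute a finite linear ODE system with rational data that has $m_\alpha$ as a component [7, Thms. 2 and 4].

> **Verification problems.** The input is a pro-solvable SDE with its initial state.
>
> - **Mean safety.** Is $\frac12\le\mathbb E[X^{(1)}_t]\le\frac32$ for all $t\ge0$?
> - **Moment stability.** Does $m_\alpha(t)\to0$ as $t\to\infty$, for every $\alpha\ne0$?
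> - **Tail safety.** Is $P(|X^{(1)}_t|\ge0.1)\le e^{-t}$ for all $t\ge10$?

Up to a linear change of coordinates, the first and third are the specifications of the case studies in [7, Sect. 5.1].

## 3 Reduction of Succinct Satisfiability to Mean Safety

In this section, we encode a Boolean formula with exponentially many variables in one mean. We first produce the frequencies, then assemble the formula as the expectation of a long product, and finally replace the product by quadratic equations.

### 3.1 Square roots from noise

Let $W^0,\dots,W^6$ be independent Wiener processes. For $\lambda=(\lambda_0,\dots,\lambda_3)\in\mathbb Z^4$, put
$$\zeta_\lambda=\exp\Big(\mathrm i\lambda_0W^0+\sum_{j=1}^3\lambda_j\,(W^j+\mathrm iW^{j+3})\Big).$$
For $j=1,2,3$, let
$$du_j=v_j\,dt,\qquad dv_j=-u_j\,dW^j,\qquad u_j(0)=1,\quad v_j(0)=0.$$

A *basic function* is a product $\zeta_\lambda g_1g_2g_3$ with $g_j\in\{1,u_j,v_j\}$. We regard it as a function of the state of the Markov process $(W,u,v)$, whose transition semigroup we denote by $T_t$. Distinct basic functions are linearly independent. For a function $h$ of the state, $h(t)$ denotes its value along the process at time $t$.

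**Lemma 1.** *Let $\lambda_1,\lambda_2,\lambda_3\ge1$ and $\omega_j=\sqrt{\lambda_j}$. Then*
$$T_t(\zeta_\lambda g_1g_2g_3)=e^{-\lambda_0^2t/2}\,\zeta_\lambda\,g_1^t\,g_2^t\,g_3^t,$$
*where $1^t=1$ and*
$$u_j^t=u_j\cos\omega_jt+v_j\,\omega_j^{-1}\sin\omega_jt,\qquad v_j^t=v_j\cos\omega_jt-u_j\,\omega_j\sin\omega_jt.$$

*Proof.* The generator of $(W,u,v)$ is
$$\mathcal A=\tfrac12\Delta_w+\sum_{j=1}^3\big(v_j\partial_{u_j}+\tfrac12u_j^2\partial_{v_j}^2-u_j\partial_{v_j}\partial_{w_j}\big).$$
Let $g=g_1g_2g_3$. We have $\Delta_w\zeta_\lambda=-\lambda_0^2\zeta_\lambda$. For $j=1,2,3$ we also have $\partial_{w_j}\zeta_\lambda=\lambda_j\zeta_\lambda$ and $\partial_{v_j}^2g=0$. Hence, for every $\lambda\in\mathbb Z^4$,
$$\mathcal A(\zeta_\lambda g)=\zeta_\lambda\Big(-\tfrac12\lambda_0^2+\sum_{j=1}^3\big(v_j\partial_{u_j}-\lambda_ju_j\partial_{v_j}\big)\Big)g.\tag{1}$$
All processes involved have moments of every order, bounded on compact time intervals. So the stochastic integrals in Itô's formula are martingales, and $T_t=e^{t\mathcal A}$ on the span of the 27 basic functions with a given $\lambda$. The summands in (1) commute, and the $j$-th generates a harmonic oscillator of frequency $\omega_j$. ∎

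*Example 1.* For $z=e^{W^1+\mathrm iW^4}$ and $k\ge1$, the lemma gives $\mathbb E[z(t)^ku_1(t)]=\cos(\sqrt k\,t)$. So the moments of one four-dimensional linear SDE contain infinitely many rationally independent frequencies.

This cannot happen without noise. Solving a pro-solvable ODE block by block shows that all its exponents are sums of the $n$ eigenvalues of its diagonal blocks.

### 3.2 A formula as an expectation

An instance of *Succinct 3SAT* is a Boolean circuit that maps each input string to a clause. Its output consists of three $\ell$-bit variable indices and three sign bits, where sign 1 means negation. The question is whether the conjunction of all these clauses is satisfiable. This problem is NEXP-hard under polynomial-time many-one reductions (see [14], and [8, Thm. 1] for this format).

We may assume that all gates are NAND gates and that the outputs are distinct gates. Let $y\in\{0,1\}^N$ have one bit for each circuit input, one for each gate, and one extra *slack* bit for each gate. Number the bits so that $y_1,y_2,y_3$ are the sign outputs.

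Suppose that gate number $k$ has input bits $y_p,y_q$, output bit $y_r$ and slack bit $y_s$. Put
$$\varepsilon_k(y)=y_p+y_q+2y_r-y_s-2.$$
For given $y_p,y_q$, the equation $\varepsilon_k=0$ has exactly one solution $(y_r,y_s)$, and in it $y_r=\mathrm{NAND}(y_p,y_q)$. Define
$$L_0(y)=\sum_k4^k\varepsilon_k(y),\qquad L_j(y)=4^\ell+a_j(y)\quad(j=1,2,3),$$
where $a_j(y)\in[0,2^\ell)$ is the $j$-th variable index read from $y$.

Since $|\varepsilon_k|\le3$, we have $L_0(y)=0$ exactly when all $\varepsilon_k(y)$ vanish. So the zeros of $L_0$ are the correct computations of the circuit.

The map $L=(L_0,\dots,L_3)$ is affine. With $M=N+1$, write
$$L(y)=\lambda^{(M)}+\sum_{i=1}^Ny_i\lambda^{(i)},\qquad\lambda^{(i)}\in\mathbb Z^4.$$
Set
$$\xi_i=\begin{cases}(1-u_i)+\zeta_{\lambda^{(i)}}(1+u_i),&1\le i\le3,\\ 1+\zeta_{\lambda^{(i)}},&4\le i\le N,\\ \zeta_{\lambda^{(M)}},&i=M,\end{cases}$$
and let $Q_0=1$ and $Q_i=\xi_1\cdots\xi_i$.

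**Lemma 2.** *The function $f(t)=\mathbb E[Q_M(t)]$ takes values in $[0,2^{N+3}]$. If the formula is unsatisfiable, then $f(t)\ge1$ for all $t\ge0$. If it is satisfiable, then $\liminf_{t\to\infty}f(t)=0$.*

*Proof.* Expanding the product and applying Lemma 1 gives
$$f(t)=\sum_{y\in\{0,1\}^N}e^{-L_0(y)^2t/2}\prod_{j=1}^3\Big(1-(-1)^{y_j}\cos\big(\sqrt{L_j(y)}\,t\big)\Big).\tag{2}$$
Every term lies in $[0,8]$, which proves the first claim. Give the variable with index $a$ the frequency $\Omega_a=\sqrt{4^\ell+a}$.

*Case 1: the formula is unsatisfiable.* Fix $t$, and call variable $a$ true when $\cos\Omega_at\ge0$. Some clause is false under this assignment. Take a correct computation $y$ that outputs this clause. In its term of (2), the exponential equals 1 and the other three factors are at least 1.

*Case 2: the formula is satisfiable.* All $\Omega_a$ lie in $[2^\ell,2^\ell+1)$. Two distinct integers with the same squarefree part have square roots at distance at least 1. So the integers $4^\ell+a$ have distinct squarefree parts, and the $\Omega_a$ are therefore linearly independent over $\mathbb Q$ [4].

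Fix a satisfying assignment. By Kronecker's theorem, there are times $t_k\to\infty$ along which $\cos\Omega_at_k$ tends to $1$ for the true variables and to $-1$ for the false ones. Each term with $L_0(y)=0$ has a factor tending to zero, namely that of a true literal. Every other term is at most $8e^{-t_k/2}$. ∎

### 3.3 Mean safety is coNEXP-hard

Adding $Q_M$ as a coordinate would give coefficients of high degree. Instead, we multiply by one factor at a time and track each partial product with a fast linear filter. Let $P_0=1$ and
$$dP_i=\kappa\,(\xi_iP_{i-1}-P_i)\,dt,\qquad P_i(0)=Q_i(0),\qquad1\le i\le M.\tag{3}$$
The factors $\xi_i$ need not be bounded, so we compare $P_i$ with $Q_i$ in expectation rather than pathwise.

Let $\Lambda$ be the sum of the absolute values of all entries of all $\lambda^{(i)}$, and choose
$$\Gamma=(1+\Lambda)^3,\qquad\kappa=8M\,4^M\,\Gamma^{M+2}.$$

**Lemma 3 (Uniform tracking).** *For all $t\ge0$, we have $|\mathbb E[P_M(t)]-f(t)|\le\frac14$.*

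*Proof.* Let $\mathcal V_M$ consist of the constants. For $0\le i<M$, let $\mathcal V_i$ be the complex span of the basic functions $\zeta_{L(y)}g_1g_2g_3$ with $y_1=\dots=y_i=0$ and with $g_j=1$ whenever $j\le i$. Let $\|h\|_1$ be the sum of the absolute values of the coefficients of $h$ in the basic functions. The definition of $\xi_i$ gives
$$\xi_i\mathcal V_i\subseteq\mathcal V_{i-1},\qquad\|\xi_ih\|_1\le4\|h\|_1\quad(h\in\mathcal V_i).$$

We have $|L_0(y)|\le\Lambda$ and $1\le L_j(y)\le\Lambda$ for $j=1,2,3$. By Lemma 1 and (1), both $T_s$ and $\mathcal A$ preserve each $\mathcal V_i$ and have norm at most $\Gamma$ on it. Every basic function has initial value 0 or 1. Therefore, for $h\in\mathcal V_i$,
$$\|T_sh-h\|_1\le\Gamma^2s\,\|h\|_1,\qquad|\mathbb E[h(t)]|\le\Gamma\|h\|_1.\tag{4}$$

Let $\delta_i$ be the supremum of $|\mathbb E[h(t)(P_i(t)-Q_i(t))]|$ over $t\ge0$ and $h\in\mathcal V_i$ with $\|h\|_1\le1$. Then $\delta_0=0$. For $i\ge1$, fix such $t$ and $h$.

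Solving (3) gives
$$P_i(t)=\int\xi_i(t-s)\,P_{i-1}(t-s)\,\mu_t(ds),$$
where $\mu_t$ is the law of the minimum of $t$ and an exponential variable of mean $1/\kappa$. By induction, $P_i$ has locally bounded moments of every order. The Markov property at time $t-s$ now yields
$$\begin{aligned}\mathbb E\big[h(t)(P_i(t)-Q_i(t))\big]={}&\int\mathbb E\big[(\xi_iT_sh)(t-s)\,(P_{i-1}-Q_{i-1})(t-s)\big]\,\mu_t(ds)\\&+\int\mathbb E\big[\big(Q_iT_sh-T_s(Q_ih)\big)(t-s)\big]\,\mu_t(ds).\end{aligned}$$

The first integrand has modulus at most $4\Gamma\delta_{i-1}$. In the second, the function
$$Q_iT_sh-T_s(Q_ih)=Q_i(T_sh-h)+\big(Q_ih-T_s(Q_ih)\big)$$
belongs to $\mathcal V_0$ and has norm at most $2\cdot4^i\Gamma^2s$ by (4). The mean of $\mu_t$ is at most $1/\kappa$, so
$$\delta_i\le4\Gamma\delta_{i-1}+2\cdot4^i\,\Gamma^3/\kappa.$$
By induction, $\delta_i\le2i\,4^i\,\Gamma^{i+2}/\kappa$. Hence $\delta_M\le\frac14$, and we take $h=1$. ∎

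These lemmas give our first main result.

**Theorem 1.** *Mean safety is coNEXP-hard under polynomial-time many-one reductions. This holds for pro-solvable SDEs with drift of degree at most two, linear diffusion, seven Wiener processes, blocks of size at most four, and a bounded number of monomials in each equation.*

*Proof.* Take the following blocks, in this order, splitting complex variables into real and imaginary parts:

1. $(u_j,v_j)$ for $j\le3$;
2. $\zeta_{\lambda^{(i)}}$ for $i\le M$;
3. $(\zeta_{\lambda^{(j)}}u_j,\ \zeta_{\lambda^{(j)}}v_j)$ for $j\le3$;
4. $P_1,\dots,P_M$, one block each.

By Itô's formula and (1), each block of the first three kinds solves its own linear SDE with rational coefficients. Each $\xi_i$ is an affine function of boundedly many of these coordinates. So the equations (3) are quadratic, sparse and pro-solvable. The initial state is integral, and all coefficients, including $\kappa$, can be computed in polynomial time.

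Replace the coordinate $\operatorname{Re}P_M$ by
$$X^{(1)}=\tfrac12+2^{-N-3}\big(\operatorname{Re}P_M-\tfrac12\big).$$
If the formula is unsatisfiable, Lemmas 2 and 3 give $\frac34\le\mathbb E[\operatorname{Re}P_M(t)]\le2^{N+3}+\frac14$ for all $t$, so mean safety holds. If it is satisfiable, then $\liminf_t\mathbb E[\operatorname{Re}P_M(t)]\le\frac14$, so mean safety fails. ∎

**Corollary 1.** *There is $c>0$ such that no algorithm decides mean safety for these SDEs in time $O(2^{s^c})$, where $s$ is the input length. Moreover, the problem is not in NP.*

*Proof.* Since $\mathrm{EXP}\subseteq\mathrm{coNEXP}$, the first claim follows from the deterministic time hierarchy theorem. Membership in NP would give $\mathrm{coNEXP}=\mathrm{EXP}=\mathrm{NP}$. As EXP is closed under complement, this implies $\mathrm{NEXP}=\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem. ∎

*Remark 1.* Corollary 1 needs no complexity assumption, and it also limits certificate-based methods such as supermartingales. A sound system of certificates that can be checked in polynomial time cannot prove all safe instances with certificates of polynomial size.

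## 4 A Class of Linear SDEs with Undecidable Moment Stability

In this section, we build a linear SDE from a Diophantine equation. Its first coordinate receives delayed feedback through a random kernel. If the equation has no root, the feedback is never positive. If it has a root, a rare noise path selects delays that spell out the root, and the state grows.

### 4.1 Encoding roots by delays

Fix $\nu\ge2$ and $d\ge1$. Let $D\in\mathbb Z[y_1,\dots,y_{\nu-1}]$ have degree at most $d$. A *root* always means a root in $\mathbb N^{\nu-1}$. Let $h\ge1$ be an integer bounding the sum of the absolute values of the coefficients of $D$. For $\tau\in\mathbb R^\nu$, define the polynomials
$$H(\tau)=\tau_\nu^d\,D(\tau_1/\tau_\nu,\dots,\tau_{\nu-1}/\tau_\nu),\qquad G(\tau)=dh\,(2+\tau_1+\dots+\tau_\nu)^d,$$
and put
$$R(\tau)=1-(\tau_\nu-3)^2-H(\tau)^2-G(\tau)^2\sum_{j=1}^\nu\sin^2\tau_j.$$

**Lemma 4.** *If $D$ has a root, then $R>0$ somewhere in $(0,\infty)^\nu$. Otherwise $R<0$ on $[0,\infty)^\nu$.*

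*Proof.* A root $y$ gives $R(\pi y,\pi)=1-(\pi-3)^2>0$. By continuity, $R$ is also positive at nearby points of the open orthant.

Conversely, suppose that $R(\tau)\ge0$ for some $\tau\in[0,\infty)^\nu$. Then $2\le\tau_\nu\le4$, $G(\tau)\ge4$, $|H(\tau)|\le1$ and $|\sin\tau_j|\le1/G(\tau)$. Let $k_j\in\mathbb N$ be the integer nearest to $\tau_j/\pi$. We have
$$|\tau_j-\pi k_j|\le\frac{\pi}{2G(\tau)}<\frac12,$$
and in particular $k_\nu=1$. On the segment from $\tau$ to $\pi k$,
$$\sum_j|\partial_jH|\le dh\,(1+\tau_1+\dots+\tau_\nu)^{d-1}\le G(\tau).$$
Hence $\pi^d\,|D(k_1,\dots,k_{\nu-1})|=|H(\pi k)|\le1+\pi/2<\pi$. The integer $D(k_1,\dots,k_{\nu-1})$ must be zero. ∎

Next we let the noise mark moments in time. Let $\varphi$ satisfy $e^{\mathrm i\varphi}=(3+4\mathrm i)/5$. This number is not an algebraic integer, so $\varphi/\pi$ is irrational. Put $\theta_j=3^j\varphi$ for $0\le j\le\nu$, and let $\Theta=\{0,\theta_0,\dots,\theta_\nu\}$. For $1\le j\le\nu$, define
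$$\chi_j(\theta)=\prod_{(a,a')\in\Theta^2\setminus\{(\theta_j,\theta_{j-1})\}}\big(1-\cos(\theta-a+a')\big).$$
This is a nonnegative trigonometric polynomial with rational coefficients. The integer $3^j-3^{j-1}$ is a difference of two elements of $\{0,1,3,\dots,3^\nu\}$ in only one way. So for $a,a'\in\Theta$,
$$\chi_j(a-a')>0\iff(a,a')=(\theta_j,\theta_{j-1}).\tag{5}$$

### 4.2 Construction of the SDE

We use the pathwise description of equations with scalar noise [6, 17]. Fix a skew-symmetric matrix $B$. For a matrix $A$ and a piecewise continuous path $w$, let $\widetilde\Phi(t,s)$ be the propagator of the ODE $\dot x=e^{-w(t)B}Ae^{w(t)B}x$, and put
$$\Phi_A^w(t,s)=e^{w(t)B}\,\widetilde\Phi(t,s)\,e^{-w(s)B}\qquad(s\le t).$$
By Itô's formula, $X_t=\Phi_A^W(t,0)X_0$ solves
$$dX_t=\big(A+\tfrac12B^2\big)X_t\,dt+BX_t\,dW_t.\tag{6}$$

The following facts come from the ODE, the orthogonality of $e^{\theta B}$, and Gronwall's inequality.

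- **(P1)** We have $\Phi_A^w(t,r)\Phi_A^w(r,s)=\Phi_A^w(t,s)$. The matrix $\Phi_A^w(t,s)$ depends only on the path $w(s+\cdot)-w(s)$ on $[0,t-s]$.
- **(P2)** If $\langle x,Ax\rangle\le\mu|x|^2$ for all $x$, then $\|\Phi_A^w(t,s)\|\le e^{\mu(t-s)}$.
- **(P3)** If $w_k\to w$ in $L^1[s,t]$ and at both endpoints, then $\Phi_A^{w_k}(t,s)\to\Phi_A^w(t,s)$.
- **(P4)** If $AB=BA$, then $\Phi_A^w(t,s)=e^{(t-s)A+(w(t)-w(s))B}$. For any $A$ and $A'$,
$$\Phi_A^w(t,s)-\Phi_{A'}^w(t,s)=\int_s^t\Phi_A^w(t,r)\,(A-A')\,\Phi_{A'}^w(r,s)\,dr.$$

**Lemma 5 (Realization of the kernel).** *There are rational matrices $F,B_0$ and a rational vector $p$, depending only on $\nu$ and $d$, such that $B_0$ is skew-symmetric, $\langle x,Fx\rangle\le-2|x|^2$ for all $x$, $|p|\le1$, and the following holds.*

*Write $\Psi=\Phi_F^w$, formed with $B_0$. From $D$ one can compute a rational vector $c$ with $|c|\le\frac12$ and a rational $\epsilon>0$ such that, for every path $w$, the kernel $K(t,s)=c^\top\Psi(t,s)p$ equals*
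$$\epsilon\,e^{-4(t-s)}\!\!\int\limits_{s=t_0<t_1<\dots<t_\nu=t}\!\!R(t_1-t_0,\dots,t_\nu-t_{\nu-1})\prod_{j=1}^\nu\chi_j\big(w(t_j)-w(t_{j-1})\big)\,dt_1\cdots dt_{\nu-1}.\tag{7}$$

*Proof.* The function $R$ is an integer combination of the products
$$\prod_{j=1}^\nu\tau_j^{a_j}\sin^{2b_j}\tau_j,\qquad0\le a_j\le2d,\quad b_j\in\{0,1\}.$$
This list depends only on $\nu$ and $d$. We first treat one product.

The function $\tau^a/a!$ is an entry of $e^{\tau J}$, where $J$ is the nilpotent shift of size $a+1$. A trigonometric polynomial in $\theta$ with rational coefficients has the form $x^\top e^{\theta S}x'$, with rational vectors $x,x'$ and an integer skew-symmetric matrix $S$. Taking tensor products, a positive rational multiple of $e^{-4\tau}\tau^{a_j}\sin^{2b_j}(\tau)\,\chi_j(\theta)$ can be written as $c_j^\top e^{\tau F_j+\theta B_j}p_j$. Here $c_j,p_j$ are rational vectors of norm at most 1, and
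$$F_j=-4I+J\otimes I\otimes I+I\otimes S\otimes I,\qquad B_j=I\otimes I\otimes S',$$
with $S$ and $S'$ skew-symmetric. The matrices $F_j$ and $B_j$ commute, and $\langle x,F_jx\rangle\le-3|x|^2$.

Now connect these $\nu$ systems in series. The noise matrix is $\operatorname{diag}(B_1,\dots,B_\nu)$. The other matrix has diagonal blocks $F_1,\dots,F_\nu$ and the block $p_{j+1}c_j^\top$ in position $(j+1,j)$. Its off-diagonal part has norm at most 1, so its quadratic form is at most $-2|x|^2$.

Use $p_1$ in the first block as input and $c_\nu$ in the last block as output. Iterating (P4) shows that the resulting kernel is a positive rational multiple of (7), with the chosen product in place of $R$.

Finally, take the direct sum over all products in the list. Stack the input vectors and scale the result to obtain $p$. Stack the output vectors with the rational weights that reproduce $R$, and scale the result to obtain $c$. ∎

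Our SDE is (6) with state $X=(Z,U)$, where $Z$ is scalar, and
$$A=\begin{pmatrix}0&c^\top\\p&F\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&B_0\end{pmatrix}.$$
Write $\Phi=\Phi_A^w$, and let $\mathbf e=(1,0)$ be the first unit vector. By (P4), every trajectory $(Z_t,U_t)=\Phi(t,0)(Z_0,U_0)$ satisfies
$$U_t=\Psi(t,0)U_0+\int_0^t\Psi(t,s)\,p\,Z_s\,ds,\qquad\dot Z_t=c^\top\Psi(t,0)U_0+\int_0^tK(t,s)Z_s\,ds,\tag{8}$$
the second equation holding wherever $w$ is continuous. By (P2),
$$\|\Psi(t,s)\|\le e^{-2(t-s)},\qquad|K(t,s)|\le\tfrac12e^{-2(t-s)}.\tag{9}$$

### 4.3 Moment stability is undecidable

**Lemma 6 (No root).** *Suppose that $D$ has no root. Then $\|\Phi(t,s)\|\le2$ for every continuous path $w$ and all $s\le t$. For $w=W$, there are $C,\gamma>0$ with $\mathbb E\|\Phi(t,0)\|\le Ce^{-\gamma t}$ for all $t\ge0$.*

*Proof.* By Lemma 4 and (7), we have $K\le0$. For $w=W$ and fixed $t_0<\dots<t_\nu$, the integrand in (7) is almost surely negative, because each $\chi_j$ has only countably many zeros. By Fubini's theorem,
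$$K(t,s)<0\quad\text{almost surely, for each pair }s<t.\tag{10}$$

*Step 1: the initial state $\mathbf e$.* The function $Z$ is continuously differentiable, and $\dot Z_0+Z_0=1$. Suppose that $T$ is the first zero of $\dot Z+Z$. Then $e^tZ_t$ increases on $[0,T]$, so $0<Z_s\le e^{T-s}Z_T$ for $s\le T$. Now (8) and (9) give $|\dot Z_T|\le\frac12Z_T$, a contradiction. Therefore
$$0<Z_s\le e^{t-s}Z_t\qquad\text{for all }s\le t.$$
By (8) and (9), this implies $|U_t|\le Z_t$. Since $K\le0$, the function $Z$ is nonincreasing. Thus $|\Phi(t,0)\mathbf e|\le\sqrt2\,Z_t\le\sqrt2$.

Monotonicity also gives $\dot Z_t\le-Z_t\int_0^t|K(t,s)|\,ds$. So for integers $k\ge1$,
$$Z_k\le e^{-\eta_1-\dots-\eta_k},\qquad\eta_i=\iint_{i-1<s<t<i}|K(t,s)|\,ds\,dt.$$
For $w=W$, the $\eta_i$ are independent and identically distributed by (P1), and almost surely positive by (10). Hence $\beta=\mathbb E[e^{-\eta_1}]<1$. Shifting the time origin, we obtain
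$$|\Phi(t,s)\mathbf e|\le\sqrt2,\qquad\mathbb E|\Phi(t,s)\mathbf e|\le\sqrt2\,\beta^{\lfloor t-s\rfloor}.\tag{11}$$

*Step 2: the initial states $(0,U_0)$.* Apply (P4) with $A'=\operatorname{diag}(0,F)$ to get
$$\Phi(t,0)(0,U_0)=(0,\Psi(t,0)U_0)+\int_0^t\big(c^\top\Psi(s,0)U_0\big)\,\Phi(t,s)\mathbf e\,ds.$$
For $|U_0|\le1$, the norm of this vector is at most
$$e^{-2t}+\frac12\int_0^te^{-2s}\,|\Phi(t,s)\mathbf e|\,ds.$$
By (11), this bound is at most 1, and its expectation decays exponentially. Together with Step 1, this gives $\|\Phi(t,0)\|\le\sqrt3$ and the claimed decay. Shifting time handles $\Phi(t,s)$. ∎

**Lemma 7 (A root).** *Suppose that $D$ has a root. Then there are $T>1$, $q>0$ and $\rho>1$ such that the solution of (6) with $X_0=\mathbf e$ satisfies*
$$P\big(Z_{kT}\ge\rho^k/2\big)\ge q^k\qquad\text{for all integers }k\ge1.$$

*Proof.* *Step 1: a path that selects the root.* By Lemma 4, choose $\tau^*\in(0,\infty)^\nu$ with $R(\tau^*)>0$. Put $s_0=1$, $s_j=s_{j-1}+\tau_j^*$ and $I_j=[s_j,s_j+\delta)$. Take $\delta>0$ so small that these intervals are disjoint and $R(t_1-t_0,\dots,t_\nu-t_{\nu-1})>0$ whenever $t_j\in I_j$ for all $j$.

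Let $w$ equal $\theta_j$ on $I_j$ and $0$ elsewhere on $\mathbb R$. By (5), the product of the $\chi_j$ in (7) is nonzero exactly when $t_j\in I_j$ for all $0\le j\le\nu$. So, for this path,
$$K(t,s)>0\ \text{ if }(t,s)\in I_\nu\times I_0,\qquad K(t,s)=0\ \text{ otherwise}.\tag{12}$$

*Step 2: the propagator tends to an expanding matrix of rank one.* Put
$$u_*=-F^{-1}p=\int_{-\infty}^0\Psi(0,s)\,p\,ds,\qquad\mathbf v=(1,u_*).$$
Then $|u_*|\le\frac12$, so $|\mathbf v|\le\frac32$.

After the interval $I_\nu$, the equations (8) reduce to $\dot Z_t=c^\top\Psi(t,0)U_0$ and $\dot U=FU+pZ$. The first right-hand side is integrable. Hence $Z_t$ converges to a linear function $\ell(X_0)$ of the initial state, and $U_t\to\ell(X_0)u_*$. In other words, $\Phi(t,0)$ converges to the map $\Pi:x\mapsto\ell(x)\mathbf v$.

The term $c^\top\Psi(t,0)U_0$ vanishes identically for $X_0=\mathbf e$. It also vanishes for $X_0=\mathbf v$, where it equals $\int_{-\infty}^0K(t,s)\,ds$. In both cases, (8) and (12) show that $Z=1$ up to time $s_\nu$, and
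$$\ell(\mathbf e)=\ell(\mathbf v)=1+\Delta,\qquad\Delta=\int_{I_\nu}\int_{I_0}K(t,s)\,ds\,dt>0.$$

*Step 3: an invariant cone.* Let $\mathcal C=\{x\ne0:|x|\le2\ell(x)\}$, which contains $\mathbf e$. Put $\rho=1+\Delta/2$, and choose $0<\eta\le\frac14$ with $2\eta\|\ell\|\le\Delta/2$.

If $\|\Pi'-\Pi\|<\eta$ and $x\in\mathcal C$, then $\Pi'x=\ell(x)(\mathbf v+r)$ with $|r|\le2\eta\le\frac12$. Consequently
$$\ell(\Pi'x)\ge\rho\,\ell(x),\qquad\Pi'x\in\mathcal C,\qquad(\Pi'x)_1\ge\ell(x)/2.\tag{13}$$

*Step 4: return to Brownian noise.* Choose $T$ beyond $I_\nu$ with $\|\Phi(T,0)-\Pi\|<\eta$. By (P3), this inequality also holds for some continuous path that starts at 0, and then for all paths uniformly close to that one. These paths form a set of positive Wiener measure $q$.

By (P1), the matrices $\Phi_A^W(jT,(j-1)T)$ are independent and identically distributed. With probability at least $q^k$, the first $k$ of them are all within $\eta$ of $\Pi$. On that event, (13) gives $Z_{kT}\ge\rho^{k-1}\ell(\mathbf e)/2\ge\rho^k/2$. ∎

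We now obtain our second main result.

**Theorem 2.** *There are a dimension $n$, a rational skew-symmetric $n\times n$ matrix $B$, and a computable sequence of rational matrices $A_e$, differing only in their first row, such that the linear SDE (6) with $A=A_e$ behaves as follows.*

1. *If the $e$-th Turing machine does not halt, then from every initial state we have $\sup_t|X_t|\le2|X_0|$ almost surely, and every moment of positive order decays exponentially.*
2. *If it halts, then from $X_0=\mathbf e$ the moment $\mathbb E[(X_t^{(1)})^{2j}]$ is unbounded in $t$ for every sufficiently large $j$.*

*Moment stability is therefore $\Pi_1^0$-complete, and in particular undecidable, for linear SDEs of dimension $n$ with one Wiener process. Boundedness of every moment is undecidable for the same class.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is one integer polynomial $\mathsf U(e,y)$ such that machine $e$ halts exactly when $D=\mathsf U(e,\cdot)$ has a root. This fixes $\nu$ and $d$, and hence $F$, $B_0$ and $p$. Only $c$ depends on $e$.

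In case 1, Lemma 6 gives the pathwise bound and
$$\mathbb E|X_t|^k\le2^{k-1}|X_0|^k\,Ce^{-\gamma t}\qquad(k\ge1).$$
In case 2, Lemma 7 gives $\mathbb E[Z_{kT}^{2j}]\ge4^{-j}(q\rho^{2j})^k$. This tends to infinity with $k$ once $q\rho^{2j}>1$.

It remains to show membership in $\Pi_1^0$. For each $\alpha$, the ODE system of [7] yields the Laplace transform of $m_\alpha$ as a rational function over $\mathbb Q$. The moment tends to zero exactly when all poles have negative real part, which the Routh–Hurwitz test decides. ∎

**Corollary 2.** *There is no computable function that assigns to each SDE in this class an order $k$ such that decay of the moments of orders $1,\dots,k$ implies moment stability.*

*Proof.* Testing those finitely many moments would decide moment stability. ∎

*Remark 2.* One Wiener process is the least possible. Without noise, $m_\alpha(t)=X_t^\alpha$, so the moments of order one settle the question.

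## 5 Case Studies

We apply the construction of Sect. 4 to two properties of the distribution.

**Tail safety.** In [7], this specification is proved for a linear consensus network from an exact second moment. The next result shows that no method settles it for all linear SDEs.

**Corollary 3.** *Tail safety is undecidable for linear SDEs of dimension $n$ with one Wiener process, even when the solution stays in a bounded set.*

*Proof.* Let $A^\circ$ be $A$ with its first row set to zero, and start (6) with this matrix at $\mathbf e$. Then $Z\equiv1$ and $|U_t|\le\frac12$. Replace the coordinate $Z$ by
$$Y_t=\frac{Z_t+c^\top U_t}{10}=\frac1{10}\Big(1+\int_0^tK(t,s)\,ds\Big),$$
which is positive by (9).

If $D$ has no root, then (10) gives $Y_t<0.1$ almost surely for each $t>0$. So tail safety holds.

If $D$ has a root, take the path from Lemma 7 and a time $t^*\in I_\nu$. By (12), the number $a=\int_{I_0}K(t^*,s)\,ds$ is positive. Choose $L>t^*$ with $\frac14e^{-2L}<a/2$. The path functional
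$$\int_{t^*-L}^{t^*}K(t^*,s)\,ds=(0,c)^\top\,\Phi^w_{A^\circ}(t^*,t^*-L)\,\mathbf e$$
equals $a$ at this path. By (P3), it exceeds $a/2$ on a set of continuous paths of positive Wiener measure $q'$.

By (P1), for each $t\ge L$ we therefore have $\int_{t-L}^tK(t,s)\,ds>a/2$ with probability at least $q'$. By (9), the integral over $[0,t-L]$ has modulus less than $a/2$. Hence $P(Y_t>0.1)\ge q'$ for all $t\ge L$, and tail safety fails. ∎

**Heavy stationary tails.** Add to (6) an independent $n$-dimensional Wiener process $W'$:
$$dY_t=\big(A+\tfrac12B^2\big)Y_t\,dt+BY_t\,dW_t+dW'_t.\tag{14}$$
This is a uniformly elliptic linear SDE. Call it *mean-square stable* if $\mathbb E\|\Phi_A^W(t,0)\|^2\to0$. The second moments of (6) solve a finite linear ODE system, so this property is decidable and the convergence is then exponential.

**Corollary 4.** *A mean-square stable SDE (14) has a unique stationary law, with finite variance. Among such SDEs of dimension $n$, it is undecidable whether this law has finite moments of all orders.*

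*Proof.* Extend $W$ and $W'$ to negative times, and write $\Phi=\Phi_A^W$. We have $Y_t=\Phi(t,0)Y_0+\int_0^t\Phi(t,s)\,dW'_s$, with the integral taken conditionally on $W$. Under mean-square stability, $Y_t$ converges in law, from every initial distribution, to
$$Y_\infty=\int_{-\infty}^0\Phi(0,s)\,dW'_s\in L^2.$$
The law of $Y_\infty$ is stationary by (P1), and the convergence makes it the only stationary law.

Given $W$, the vector $Y_\infty$ is centered Gaussian. The trace of its covariance is $\Sigma=\int_{-\infty}^0\|\Phi(0,s)\|_{\mathrm F}^2\,ds$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. So $\mathbb E|Y_\infty|^{2j}$ is finite exactly when $\mathbb E[\Sigma^j]$ is.

If $D$ has no root, Lemma 6 and Minkowski's inequality give $\mathbb E[\Sigma^j]<\infty$ for every $j$.

If $D$ has a root, (P1) and (P2) give $\|\Phi(0,-kT)\|\le e^{\|A\|}\|\Phi(0,s)\|$ for $s\in[-kT,-kT+1]$. Hence $\Sigma\ge e^{-2\|A\|}\|\Phi(0,-kT)\|^2$. By Lemma 7,
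$$\mathbb E[\Sigma^j]\ge\big(2e^{\|A\|}\big)^{-2j}(q\rho^{2j})^k\qquad\text{for every }k\ge1,$$
so $\mathbb E[\Sigma^j]=\infty$ for large $j$.

An algorithm for the stated problem would now decide halting. Given $e$, first test $A_e$ for mean-square stability. If the test fails, machine $e$ halts by Theorem 2. Otherwise it halts exactly when some stationary moment is infinite. ∎

## 6 Conclusion

Every moment of a pro-solvable SDE has a computable closed form, but this does not make verification tractable. Keeping one mean inside an interval for all time is coNEXP-hard for sparse quadratic systems. Stability of all moments and tail safety are undecidable already for linear systems of a fixed dimension.

**Limitations.** Theorem 1 is only a lower bound, and we do not know whether mean safety is decidable. Its proof uses growing dimension, an unbounded horizon and large coefficients written in binary. The dimension in Theorem 2 comes from a universal Diophantine equation and is very large. Neither result says that small models such as the benchmarks of [7] are hard.

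**Future work.** It would be useful to find the least dimension in which moment stability is undecidable. It also remains open whether Theorem 1 holds when all noise is additive, since the square roots of Lemma 1 come from multiplicative noise.
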